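\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm,indentfirst}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\CTE}{CTE}
\DeclareMathOperator{\ECTE}{ECTE}
\DeclareMathOperator{\ECTM}{ECTM}
\DeclareMathOperator{\RECTM}{RECTM}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\allowdisplaybreaks[4]

\begin{document}
\title{Recovering a distribution from its expectile-based\\ conditional tail moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~The quantiles, the expectiles and the conditional tail expectations of a risk each determine its distribution. We ask whether the expectile-based conditional tail moments $\E[Y^k|Y>e(\alpha)]$, $0<\alpha<1$, do the same. For every $k>0$ and every continuous nonnegative risk with the necessary moments, exactly one parameter is lost: the left endpoint can be placed anywhere in $[0,(\E Y^k)^{1/k})$, and each choice gives a unique distribution. For $k=1$ we give an inversion formula and describe all possible curves. In particular, a Pareto distribution and a shifted and scaled Student distribution have the same curve. The right tail is nevertheless recovered asymptotically. For $0<\gamma<\min(1,1/k)$, the curve is regularly varying with index $k\gamma$ if and only if the risk is heavy-tailed with tail index $\gamma$. For $k\geq1$, the $k$th powers of risks sharing a curve are totally ordered in the convex order. Under a von Mises condition we find the exact rate at which their tails merge, which involves the exponent $\sqrt{(1-\gamma)(1-k\gamma)}$.

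{\bf Keywords.}~~Expectiles; Conditional tail moment; Characterization of distributions; Convex order; Regular variation

{\bf AMS 2020 Subject Classification.}~~Primary 62E10; Secondary 60G70, 60E15.
\end{quote}

\section{Introduction}\label{sec1}
Let $Y$ be an integrable random variable with continuous distribution function $F$, survival function $\bar F$ and mean $m$. The expectile $e(\alpha)$ of level $\alpha\in(0,1)$ was introduced by Newey and Powell (1987) as a least squares counterpart of the quantile $q(\alpha)$. It is the unique solution of
\begin{equation}\label{eq1.1}
 \alpha\,\E(Y-e(\alpha))_+=(1-\alpha)\,\E(e(\alpha)-Y)_+ .
\end{equation}
See Bellini et al. (2014) for its use as a risk measure. Taking it as the threshold in the conditional tail expectation $\CTE(\alpha)=\E[Y|Y>q(\alpha)]$ gives $\ECTE(\alpha)=\E[Y|Y>e(\alpha)]$, which was considered by Taylor (2008) and Daouia et al. (2020). Xiong and Peng (2023) extended this to the expectile-based conditional tail moment
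\[
 \ECTM_k(\alpha)=\E[Y^k|Y>e(\alpha)],\qquad k>0,
\]
and to its version $\RECTM_k(\alpha|x)$ given a covariate $X=x$.

This paper asks how much of $F$ can be recovered from the curve $\alpha\mapsto\ECTM_k(\alpha)$. The neighbouring risk measures lose nothing. The expectile curve determines $F$ (Newey and Powell, 1987), and so does the $\CTE$ curve, by differentiation. The function $y\mapsto\E[Y^k|Y>y]$ also determines $F$, through the classical inversion formula for the mean residual life; see Kotz and Shanbhag (1980), Hall and Wellner (1981) and Zoroa et al. (1990). In each of these cases the threshold or its exceedance probability is known. For $\ECTM_k$ both are unknown, and \eqref{eq1.1} ties them to the whole distribution. The closest inverse problem we know of is that of Koenker (1993), who found a distribution whose expectiles equal its quantiles, and Zou (2014), who prescribed other correspondences between the two kinds of level. There the exceedance probability is again part of the data.

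The question also has an asymptotic form. Write $f\in RV_\theta$ if $f(\lambda y)/f(y)\to\lambda^\theta$ as $y\to\infty$ for all $\lambda>0$. Existing results deduce the behaviour of extreme expectiles and related tail expectations from that of $\bar F$; see Bellini et al. (2014), Daouia et al. (2020) and Tadese and Drapeau (2020). In particular, the Weissman type estimator of Xiong and Peng (2023) rests on the implication
\begin{equation}\label{eq1.2}
 \bar F\in RV_{-1/\gamma}\quad\Longrightarrow\quad \ECTM_k(1-1/\cdot)\in RV_{k\gamma},
 \qquad 0<\gamma<\min(1,1/k).
\end{equation}

We show that the $\ECTM_k$ curve leaves exactly one parameter of $F$ undetermined, we prove the converse of \eqref{eq1.2}, and we measure the effect of the lost parameter on the right tail. To our knowledge these questions have not been treated before, even for $k=1$. The results apply to the conditional distribution of $Y$ given $X=x$, and hence to $\RECTM_k(\cdot|x)$, so we leave the covariate out of the notation.

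We end with some notation and an assumption. Let $\PP_k$ be the class of continuous distributions on $[0,\infty)$ with $\E[Y^{\max(k,1)}]<\infty$. No density is required, and the support may be bounded or have gaps. The endpoints of a distribution are $a=\inf\{y:F(y)>0\}$ and $b=\sup\{y:F(y)<1\}$. We index the levels by their odds $s=\alpha/(1-\alpha)$ and put
\[
 \xi(s)=e\Big(\frac{s}{1+s}\Big),\qquad M_k(s)=\ECTM_k\Big(\frac{s}{1+s}\Big),\qquad s>0 .
\]
Note that $M_k(0):=M_k(0+)=\E Y^k$. The following von Mises condition, which is also the first assumption of Xiong and Peng (2023), is needed only in Theorem \ref{th5}.

\medskip
\noindent\textbf{Assumption C1.} The function $\bar F$ is positive and continuously differentiable for large $y$, and $y\bar F'(y)/\bar F(y)\to-1/\gamma$ as $y\to\infty$ for some $\gamma>0$.
\medskip

The results are stated in Section \ref{sec2} and illustrated by two examples in Section \ref{sec3}. Section \ref{sec4} contains the lemmas and the proofs.

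\section{Main results}\label{sec2}
Our first theorem describes all distributions in $\PP_k$ that share a given curve.

\begin{theorem}\label{th1}
Let $k>0$ and let $Y$ have distribution $F\in\PP_k$. For every $a\in[0,(\E Y^k)^{1/k})$ there is exactly one distribution in $\PP_k$ that has left endpoint $a$ and the same $\ECTM_k(\alpha)$ as $F$ for all $\alpha\in(0,1)$. No other distribution in $\PP_k$ has this curve.
\end{theorem}

\begin{remark}\label{rem1}
The curve thus identifies any risk whose support is known to start at $0$. Without such knowledge it cannot tell a given risk from an almost constant one. Indeed, if $Y_a$ has the distribution given by Theorem \ref{th1}, then $\E|Y_a^k-a^k|=\E Y^k-a^k\to0$ as $a\uparrow(\E Y^k)^{1/k}$.
\end{remark}

A curve of a second order removes the ambiguity.

\begin{corollary}\label{cor1}
Let $0<k<l$. Two distributions in $\PP_l$ with the same $\ECTM_k$ curve and the same $\ECTM_l$ curve are equal.
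\end{corollary}

For $k=1$ the problem can be solved in closed form, and $Y$ need not be nonnegative.

\begin{theorem}\label{th2}
A function $T:(0,\infty)\to\R$ is the curve $M_1$ of a continuous integrable distribution on $\R$ if and only if it is continuous and nondecreasing, $m:=T(0+)$ is finite, $T>m$, and
\begin{equation}\label{eq2.1}
 \int_0^1\frac{dt}{T(t)-m}<\infty,\qquad \int_1^\infty\frac{dt}{T(t)-m}=\infty,\qquad
 \int_1^\infty(T(\infty)-T(t))\,dt=\infty .
\end{equation}
The last condition is automatic if $T(\infty)=\infty$. The continuous integrable distributions with curve $T$ are then exactly the $F_c$, $0\leq c<\infty$, defined by
\begin{equation}\label{eq2.2}
 \varphi_c(s)=c+\int_0^s\frac{dt}{T(t)-m},\qquad
 \bar F_c\Big(m+\frac{s-1}{\varphi_c(s)}\Big)=\frac1{(T(s)-m)\varphi_c(s)-s+1},\quad s>0.
\end{equation}
The distribution $F_c$ has mean $m$, expectiles $\xi(s)=m+(s-1)/\varphi_c(s)$ and left endpoint $m-1/c$, which is $-\infty$ for $c=0$.
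\end{theorem}

Next we compare the distributions that share a curve. Recall that $Z_1\leq_{\rm cx}Z_2$ means that $\E f(Z_1)\leq\E f(Z_2)$ for all convex $f$.

\begin{theorem}\label{th3}
Let $k\geq1$. Suppose that $Y_1,Y_2$ have distributions $F_1,F_2\in\PP_k$ with the same $\ECTM_k$ curve and with left endpoints $a_1>a_2$. Then $Y_1^k\leq_{\rm cx}Y_2^k$. The means satisfy $m_1=m_2$ if $k=1$ and $m_1>m_2$ if $k>1$.
\end{theorem}

We now turn to the right tail, beginning with the converse of \eqref{eq1.2}.

\begin{theorem}\label{th4}
Let $k>0$, $F\in\PP_k$ and $0<\gamma<\min(1,1/k)$. Then $\ECTM_k(1-1/\cdot)\in RV_{k\gamma}$ if and only if $\bar F\in RV_{-1/\gamma}$. In that case, as $\alpha\to1$,
\begin{equation}\label{eq2.3}
 e(\alpha)^k\sim(1-k\gamma)\ECTM_k(\alpha),\qquad \bar F(e(\alpha))\sim(1/\gamma-1)(1-\alpha).
\end{equation}
\end{theorem}

\begin{remark}\label{rem2}
The relations \eqref{eq2.3} are known under the assumption $\bar F\in RV_{-1/\gamma}$ (Bellini et al., 2014; Xiong and Peng, 2023). The new part is that this assumption is necessary for the extrapolation relation in \eqref{eq1.2}.
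\end{remark}

By \eqref{eq2.3}, distributions sharing such a curve have equivalent tails. The last theorem gives the size of their difference.

\begin{theorem}\label{th5}
In the setting of Theorem \ref{th3}, assume that one of $F_1,F_2$ satisfies $(C1)$ with $\gamma<1/k$. Put
\[
 \kappa=\sqrt{(1-\gamma)(1-k\gamma)},\qquad R(y)=\frac{\bar F_2(y)}{\bar F_1(y)}-1 .
\]
\begin{enumerate}
\item[(i)] If $k=1$ or $\kappa\leq\gamma$, then $R$ is ultimately positive and $R\in RV_{-\kappa/\gamma}$.
\item[(ii)] If $k>1$ and $\kappa>\gamma$, then
\[
 R(y)\sim\frac{1-(k-1)\gamma}{\kappa^2-\gamma^2}\cdot\frac{m_1-m_2}{y},\qquad y\to\infty .
\]
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec3}
Consider first the Pareto distribution $\bar F(y)=y^{-2}$, $y\geq1$. It has $\xi(s)=1+\sqrt s$, and therefore
\begin{equation}\label{eq3.1}
 \ECTE(\alpha)=2+2\sqrt{\frac{\alpha}{1-\alpha}} .
\end{equation}
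Here $\varphi_c(s)=c+\sqrt s$, and Theorem \ref{th2} shows that the continuous distributions with curve \eqref{eq3.1} are given by
\[
 \bar F_c\Big(2+\frac{s-1}{c+\sqrt s}\Big)=\frac1{1+2c\sqrt s+s},\qquad s>0 .
\]
The Pareto distribution corresponds to $c=1$. For $c=0$ we obtain $q(\alpha)=2+(2\alpha-1)/\sqrt{\alpha(1-\alpha)}$. This is the quantile function of $2+\sqrt2\,t_2$, where $t_2$ is a Student variable with two degrees of freedom; up to a shift it is the distribution of Koenker (1993). So a Pareto risk and a symmetric risk have the same $\ECTE$ at every level. Table \ref{tab1}, computed from these formulas, shows how much the usual risk measures vary within the family.

\begin{table}[htbp]
\centering
\begin{tabular}{rccccc}
\hline
$c$ & $a$ & $q(0.99)$ & $e(0.99)$ & $\CTE(0.99)$ & $\ECTE(0.99)$\\
\hline
0 & $-\infty$ & 11.85 & 11.85 & 21.90 & 21.90\\
1 & 1 & 10.00 & 10.95 & 20.00 & 21.90\\
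10 & 1.9 & 3.12 & 6.91 & 10.21 & 21.90\\
100 & 1.99 & 1.99 & 2.89 & 2.99 & 21.90\\
\hline
\end{tabular}
\caption{Four distributions with mean 2 and the curve \eqref{eq3.1}.}\label{tab1}
\end{table}

Next let $k\geq1$ and $\bar F(y)=y^{-1/\gamma}$, $y\geq1$, with $0<\gamma<1/k$. By Theorem \ref{th5}, every other distribution in $\PP_k$ with the same $\ECTM_k$ curve has a survival function $y^{-1/\gamma}(1+\varepsilon(y))$, where $\varepsilon$ is ultimately of constant sign and $|\varepsilon|\in RV_{\rho/\gamma}$ with
\[
 \rho=-(1-\gamma)\quad\text{if }k=1,\qquad \rho=-\min(\gamma,\kappa)\quad\text{if }k>1 .
\]
Such a survival function is second order regularly varying with second order parameter $\rho$, whereas $\bar F$ has no second order term. Hence the curve determines the tail index but not the second order behaviour, which governs the bias of extreme value estimators. For $k=2$ the two regimes meet at $\gamma=(3-\sqrt5)/2\approx0.382$.

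\section{Proof}\label{sec4}
We first turn the problem into a system of differential equations and prove six lemmas about it. For a continuous integrable distribution put
\[
 \pi(s)=\E(Y-\xi(s))_+,\qquad U(s)=1/\bar F(\xi(s)).
\]
Equation \eqref{eq1.1} says that $\E(\xi(s)-Y)_+=s\pi(s)$, or equivalently
\begin{equation}\label{eq4.1}
 \xi(s)=m+(s-1)\pi(s).
\end{equation}
The function $\E(y-Y)_+/\E(Y-y)_+$ has a continuous positive derivative on $(a,b)$ and increases from $0$ to $\infty$. So $\xi$ is an increasing $C^1$ bijection from $(0,\infty)$ onto $(a,b)$. Write $M=M_k$. Since $\pi'=-\xi'/U$ and $d(M/U)=\xi^k\,d(1/U)$, we obtain from \eqref{eq4.1}
\begin{equation}\label{eq4.2}
 \xi'=\frac{\pi U}{U+s-1},\qquad (\log\pi)'=-\frac1{U+s-1},\qquad d\log U=\frac{dM}{M-\xi^k}.
\end{equation}
The third equation is an identity between continuous Stieltjes measures. It is the differential form of the classical inversion formula quoted in Section \ref{sec1}, and it implies
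\begin{equation}\label{eq4.3}
 d\log\frac UM=\frac{\xi^k\,dM}{M(M-\xi^k)}=\frac{\xi^k}{M}\,d\log U .
\end{equation}

In the lemmas, $M$ is the curve of a fixed distribution in $\PP_k$, whose mean and associated functions are denoted by $m_0$ and $(\xi_0,\pi_0,U_0)$. Thus $M$ is continuous and nondecreasing, $M(s)>M(0)$ for $s>0$, and $M(\infty)=b^k$. In particular, all distributions with curve $M$ have the same right endpoint $b$.

Let $0\leq a<M(0)^{1/k}$ and $m>a$. A \emph{solution with data $(a,m)$} is a triple $(\xi,\pi,U)$ of continuous functions on an interval $[0,s^*)$, with $\xi\geq0$ and $\xi^k<M$, that satisfies \eqref{eq4.2} for $s>0$ and starts from
\[
 \xi(0)=a,\qquad\pi(0)=m-a,\qquad U(0)=1 .
\]
It is \emph{global} if $s^*=\infty$. Every solution satisfies \eqref{eq4.1}, because both sides have the same derivative and the same initial value. Moreover $\xi$ and $s\pi$ are strictly increasing, $\pi$ is decreasing, and $U$ and $U/M$ are nondecreasing. The first lemma identifies the solutions that come from distributions.

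\begin{lemma}\label{lem1}
The distributions in $\PP_k$ with curve $M$, left endpoint $a$ and mean $m$ correspond bijectively to the global solutions with data $(a,m)$ for which $\pi\to0$ and $M/U\to0$ at infinity.
\end{lemma}

\noindent{\bf Proof.}
The triple of a distribution has these properties, since $M/U=\E[Y^k;Y>\xi]$, and it determines the distribution. Conversely, such a solution has $U\to\infty$ and $U(s)>1$ for $s>0$. So $\bar F(\xi(s))=1/U(s)$ defines a continuous distribution with left endpoint $a$. Integrating $\pi'=-\xi'/U$ and $d(M/U)=\xi^kd(1/U)$ over $(s,\infty)$ gives $\pi=\E(Y-\xi)_+$ and $M/U=\E[Y^k;Y>\xi]$. At $s=0$ this shows that $F\in\PP_k$ and $\E Y=m$. By \eqref{eq4.1}, $\xi$ is the expectile curve of $F$, and so $M_k=M$.
\qed

\medskip
The system is singular at $s=0$, where $U+s-1$ vanishes. The second lemma shows that the initial value problem is still well posed.

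\begin{lemma}\label{lem2}
Fix $a\in[0,M(0)^{1/k})$. For every $m>a$ there is a unique maximal solution with data $(a,m)$, defined on $[0,s^*(m))$. If $s^*(m)<\infty$, then $M-\xi^k\to0$ as $s\uparrow s^*(m)$. If $S<s^*(m)$ and $m_n\to m$, then the solutions with data $(a,m_n)$ are ultimately defined on $[0,S]$ and converge there uniformly to the one with data $(a,m)$.
\end{lemma}

\noindent{\bf Proof.}
Fix $H\in(a^k,M(0))$ and restrict $m$ to a compact subset of $(a,\infty)$. For $\delta\leq1$ and continuous $h:[0,\delta]\to[0,H]$, define
\[
 U_h(s)=\exp\int_0^s\frac{dM}{M-h},\qquad
 \pi_h(s)=(m-a)\exp\Big(-\int_0^s\frac{dt}{U_h+t-1}\Big),
\]
\[
 \xi_h(s)=a+\int_0^s\frac{\pi_hU_h}{U_h+t-1}\,dt.
\]
Below, $C$ denotes constants independent of $h$, $\delta$ and $m$. Both $U_h-1$ and the function $U_0-1$ of the fixed distribution lie between positive constant multiples of $M-M(0)$. Hence
\[
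 \int_0^\delta\frac{dt}{U_h+t-1}\leq CI(\delta),\qquad\text{where } I(\delta):=\log\frac{\pi_0(0)}{\pi_0(\delta)}\to0\text{ as }\delta\to0 .
\]
So the definitions make sense, and $0\leq\xi_h-a\leq CI(\delta)$.

Take two such functions $h,\tilde h$ at uniform distance $\Delta$. On $(0,\delta]$ the ratio $\log U_h/\log U_{\tilde h}$ lies between $\exp(\pm C\Delta)$. The same bound follows successively for $(U_h-1)/(U_{\tilde h}-1)$, for $\pi_h/\pi_{\tilde h}$ and for $(\xi_h-a)/(\xi_{\tilde h}-a)$. Applying the mean value theorem in the variable $\log(\xi-a)$, we get
\[
 \|\xi_h^k-\xi_{\tilde h}^k\|_\infty\leq C\Delta\sup_{0<z\leq CI(\delta)}z(a+z)^{k-1}.
\]
The supremum tends to $0$ with $\delta$, also when $a=0$. For all small $\delta$, therefore, $h\mapsto\xi_h^k$ maps the set of these functions into itself and is a contraction, uniformly in $m$. It also depends continuously on $m$. This gives existence, uniqueness and continuous dependence near $s=0$.

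For $s>0$ and $0<\xi^k<M$, the coefficients of \eqref{eq4.2} are locally Lipschitz in $(\xi,\pi,U)$. With $s+M(s)$ as the time variable, \eqref{eq4.2} becomes an ordinary Carath\'eodory system, and the standard theory applies. If $s^*(m)<\infty$ and the limit of $M-\xi^k$ there were positive, then $\xi,\pi,U$ would have finite positive limits and the solution could be continued.
\qed

\medskip
We say that one solution \emph{dominates} another if, at some point $\sigma\geq1$,
\begin{equation}\label{eq4.4}
 \xi_1(\sigma)>\xi_2(\sigma),\qquad\pi_1(\sigma)>\pi_2(\sigma),\qquad U_1(\sigma)>U_2(\sigma).
\end{equation}

\begin{lemma}\label{lem3}
For any two solutions, $U_1/U_2$ is nondecreasing on each interval where $\xi_1\geq\xi_2$, and $\pi_1/\pi_2$ is nondecreasing on each interval where $U_1\geq U_2$. If \eqref{eq4.4} holds at $\sigma\geq1$, then $\xi_1-\xi_2$, $\pi_1/\pi_2$ and $U_1/U_2$ are nondecreasing after $\sigma$, as long as both solutions exist.
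\end{lemma}

\noindent{\bf Proof.}
The first two statements follow at once from \eqref{eq4.2}. For $s\geq1$ the expression for $\xi'$ is nondecreasing in $\pi$ and in $U$. So the three quantities are nondecreasing while the three inequalities hold, and none of the inequalities can be the first to fail.
\qed

\begin{lemma}\label{lem4}
Let $b=\infty$. Let $(\xi,\pi,U)$ come from a distribution with curve $M$, and let $(\tilde\xi,\tilde\pi,\tilde U)$ be a global solution. If ultimately $\tilde U\geq2U$, then $\tilde\pi/\pi\to\infty$. If ultimately $\tilde U\leq U/2$, then $\tilde\pi/\pi\to0$.
\end{lemma}

\noindent{\bf Proof.}
In both cases $(\log(\tilde\pi/\pi))'$ ultimately has the required sign, and its absolute value is at least $\frac12U/(U+s-1)^2$. For $s>1$ put
\begin{equation}\label{eq4.5}
 t=\log(s-1),\qquad\omega=\frac{s-1}{U}.
\end{equation}
It suffices to show that $J=\int^\infty\omega(1+\omega)^{-2}dt$ diverges. By \eqref{eq4.1} and \eqref{eq4.2},
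\begin{equation}\label{eq4.6}
 \frac{d\log\pi}{dt}=-\frac{\omega}{1+\omega},\qquad\frac{d\log(\xi-m)}{dt}=\frac1{1+\omega}.
\end{equation}
If ultimately $\omega\leq2$, then $J=\infty$ because $\pi\to0$. If ultimately $\omega\geq1$, then $J=\infty$ because $\xi\to\infty$. Otherwise there are infinitely many disjoint intervals on which $\omega$ moves from $1$ to $2$ within $[1,2]$. As $U$ is nondecreasing, each has length at least $\log2$ in the variable $t$, and again $J=\infty$.
\qed

\medskip
The next two lemmas give uniqueness. The first concerns high levels. The second includes the levels below $1/2$, where the last statement of Lemma \ref{lem3} is not available.

\begin{lemma}\label{lem5}
If two solutions come from distributions in $\PP_k$ with curve $M$, then neither dominates the other.
\end{lemma}

\noindent{\bf Proof.}
Suppose that \eqref{eq4.4} holds. If $b<\infty$, then $\xi_1-\xi_2\to0$, which contradicts Lemma \ref{lem3}. So let $b=\infty$. Then $\xi_1/\xi_2\sim\pi_1/\pi_2$ by \eqref{eq4.1}, and hence ultimately $\xi_1^k\geq(1+\eta)\xi_2^k$ for some $\eta>0$. By \eqref{eq4.3}, ultimately
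\[
 d\log(U_1/U_2)\geq\eta\,d\log(U_2/M).
\]
Since $U_2/M\to\infty$, we get $U_1/U_2\to\infty$. Lemma \ref{lem4} now gives $\pi_1/\pi_2\to\infty$, and so $\xi_1/\xi_2\to\infty$.

Let $k<1$. Since $\xi_1^k<M$, we have $\xi_2^k/M\to0$, and \eqref{eq4.3} gives $\log M\sim\log U_2$. But Jensen's inequality gives $M\leq(m_2U_2)^k$, a contradiction.

If $k=1$, the identities $M=\xi_i+\pi_iU_i$ contradict \eqref{eq4.4}. If $k>1$, Taylor's formula for $y^k$ gives
\[
 \frac{M(s)-\xi_i^k(s)}{U_i(s)}-k\xi_i^{k-1}(s)\pi_i(s)=k(k-1)\int_s^\infty\xi_i^{k-2}\pi_i\,\xi_i'\,dv .
\]
For $s\geq\sigma$ the left side is smaller for $i=1$ than for $i=2$. The integrand is asymptotic to $\xi_i^kv^{-2}U_i/(U_i+v-1)$ as $v\to\infty$. So for large $s$ the right side is larger for $i=1$, again a contradiction.
\qed

\begin{lemma}\label{lem6}
Consider two distributions in $\PP_k$ with curve $M$, and let $\sigma\geq0$. Assume that either
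\begin{enumerate}
\item[(i)] $\sigma=0$ and both have the same left endpoint $a$, or
\item[(ii)] $\sigma>0$, $k\geq1$, $U_1(\sigma)=U_2(\sigma)$ and $\xi_1(\sigma)\geq\xi_2(\sigma)$.
\end{enumerate}
Then $\pi_1(\sigma)\leq\pi_2(\sigma)$.
\end{lemma}

\noindent{\bf Proof.}
Suppose that $\beta:=\pi_2(\sigma)/\pi_1(\sigma)<1$. Then $\xi_1>\xi_2$ immediately to the right of $\sigma$. In case (ii) this holds because $\xi_1'(\sigma)>\xi_2'(\sigma)$. In case (i) it holds because $U_i-1\sim(M-M(0))/(M(0)-a^k)$ as $s\downarrow0$, so that $\xi_2'/\xi_1'\to\beta$.

If $\xi_1>\xi_2$ on all of $(\sigma,\infty)$, then the first solution dominates the second, by \eqref{eq4.2} and because $M$ is not constant on $(\sigma,\infty)$. Lemma \ref{lem5} excludes this. So there is a first $\tau>\sigma$ with $\xi_1(\tau)=\xi_2(\tau)=:y$. By Lemma \ref{lem3}, $\pi_2/\pi_1$ is nonincreasing on $[\sigma,\tau]$.

For $s\in[\sigma,\tau]$ put
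\[
 W=\E[(y-Y_2)_+|Y_2>\xi_2],\qquad B=y-\xi_2-W=\E[\min(Y_2,y)-\xi_2|Y_2>\xi_2].
\]
Then $W(\tau)=0$ and $dW=-B\,dM/(M-\xi_2^k)$. Let $dP=-d(1/U_1)=dM/\{U_1(M-\xi_1^k)\}$. Integrating $-d(W/U_1)$ and using $U_1(\sigma)=U_2(\sigma)$, we obtain
\begin{equation}\label{eq4.7}
 \E[(y-Y_2)_+;Y_2>\xi_2(\sigma)]=\int_\sigma^\tau\Psi\,dP,\qquad
 \Psi=y-\xi_2-B\,\frac{\xi_1^k-\xi_2^k}{M-\xi_2^k}.
\end{equation}
On the other hand,
\begin{equation}\label{eq4.8}
 \E[(y-Y_1)_+;Y_1>\xi_1(\sigma)]=\int_\sigma^\tau(y-\xi_1)\,dP .
\end{equation}

Let $k\geq1$. On $(\sigma,\tau)$ put $w=\max(B,\xi_1-\xi_2)$. Jensen's inequality and $\xi_1^k<M$ give $(\xi_2+w)^k\leq M$. By convexity,
\[
 B\,\frac{\xi_1^k-\xi_2^k}{\xi_1-\xi_2}\leq B\,\frac{(\xi_2+w)^k-\xi_2^k}{w}\leq M-\xi_2^k .
\]
Thus $\Psi\geq y-\xi_1$, and \eqref{eq4.7} is at least \eqref{eq4.8}. Splitting $\E(y-Y_i)_+$ at $\xi_i(\sigma)$ gives
\[
 \tau\pi_i(\tau)=\sigma\pi_i(\sigma)+\Big(1-\frac1{U_i(\sigma)}\Big)(y-\xi_i(\sigma))+\E[(y-Y_i)_+;Y_i>\xi_i(\sigma)].
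\]
Hence $s(\pi_1-\pi_2)$ is no larger at $\tau$ than at $\sigma$. But $s(\pi_1-\pi_2)=s\pi_1(1-\pi_2/\pi_1)$ is strictly increasing on $[\sigma,\tau]$, a contradiction.

Now let $k<1$, so that we are in case (i) and $m_1>m_2$. Since $\pi_1(\tau)>\pi_2(\tau)$, \eqref{eq4.1} forces $\tau<1$. For $s\leq\tau$, therefore,
\[
 \xi_2-a=\pi_2(0)-(1-s)\pi_2\geq\beta\{\pi_1(0)-(1-s)\pi_1\}=\beta(\xi_1-a),
\]
and so $\xi_2\geq\beta\xi_1$. The slope $D(z,y)=(y^k-z^k)/(y-z)$ decreases in both arguments and is homogeneous of degree $k-1$. Hence $D(\xi_2,y)\leq D(\beta\xi_1,\beta y)=\beta^{k-1}D(\xi_1,y)$. Concavity on $[\xi_2,y]$ also gives $M-\xi_2^k\geq BD(\xi_2,y)$. Consequently
\[
 \Psi\geq y-\xi_2-\frac{\xi_1^k-\xi_2^k}{D(\xi_2,y)}=(y-\xi_1)\frac{D(\xi_1,y)}{D(\xi_2,y)}\geq\beta^{1-k}(y-\xi_1).
\]
As $\sigma=0$, \eqref{eq4.7} and \eqref{eq4.8} give $\pi_2(\tau)\geq\beta^{1-k}\pi_1(\tau)$. This contradicts $\pi_2(\tau)\leq\beta\pi_1(\tau)$.
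\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th1}.}
Any distribution in $\PP_k$ with curve $M$ has $k$th moment $M(0)$, so its left endpoint lies in $[0,M(0)^{1/k})$. Two such distributions with the same left endpoint have the same mean by Lemma \ref{lem6}(i), applied in both directions. They are then equal by Lemmas \ref{lem1} and \ref{lem2}.

For existence we fix $a$ and use a shooting argument in $m$. Write $Z_m=(\xi_m,\pi_m,U_m)$ for the maximal solution with data $(a,m)$, and $Z_0=(\xi_0,\pi_0,U_0)$ for the triple of $F$. Define
\begin{align*}
 A_+&=\{m>a:\ s^*(m)<\infty\text{ or }Z_m\text{ dominates }Z_0\},\\
 A_-&=\begin{cases}\{m>a:\ Z_0\text{ dominates }Z_m\},&b=\infty,\\
 \{m>a:\ s^*(m)=\infty\text{ and }\xi_m(\infty)<b\},&b<\infty.\end{cases}
\end{align*}
By Lemmas \ref{lem2} and \ref{lem3}, if $Z_0$ dominates $Z_m$, then $Z_m$ is global and $m\in A_-$ in both cases. Domination cannot hold in both directions. If $b<\infty$, no global solution dominates $Z_0$, since it would have $\xi_m(\infty)>b$. Hence $A_+$ and $A_-$ are disjoint.

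\emph{Step 1: both sets are nonempty.} If $s^*(m)>1$, then $m^k=\xi_m^k(1)<M(1)$. So $A_+$ contains all large $m$. Since $U_0/M\to\infty$, we can choose $S\geq1$ with
\[
 \xi_0(S)>a,\qquad U_0(S)>\frac{M(S)-a^k}{M(0)-a^k}.
\]
By \eqref{eq4.1}, $a\leq\xi_m(s)\leq a+S(m-a)$ for $s\leq S$. As $m\downarrow a$ we thus have $s^*(m)>S$, $\xi_m(S)\to a$, $\pi_m(S)\to0$ and $U_m(S)\to(M(S)-a^k)/(M(0)-a^k)$. So $Z_0$ dominates $Z_m$ for $m$ close to $a$.

\emph{Step 2: $A_+$ is open.} Domination is an open condition by Lemma \ref{lem2}. It remains to consider $m$ with $\sigma=s^*(m)<\infty$. Suppose that $m_n\to m$ and $m_n\notin A_+$, and write $(\xi_n,\pi_n,U_n)$ for the global solution $Z_{m_n}$. For any solution, the positive function $\Pi=(M-\xi^k)/U$ satisfies
\[
 \Pi'=-\frac{k\xi^{k-1}\pi}{U+s-1}.
\]
For $s<\sigma$ we have $\Pi_n(\sigma)\leq\Pi_n(s)\to\Pi_m(s)$, and $\Pi_m(\sigma-)=0$. Hence $\Pi_n(\sigma)\to0$.

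The functions $\xi_n$ and $s\pi_n$ are increasing and converge to positive limits at $\sigma/2$. So on $[\sigma,\sigma+1]$ we have $\pi_n\geq c$ and $c\leq\xi_n\leq M(\sigma+1)^{1/k}$, for some $c>0$ independent of $n$. Integrating $\Pi_n'$ over this interval gives $\Pi_n(\sigma)\geq c'/(U_n(\sigma+1)+\sigma)$ with $c'>0$. Therefore $U_n(\sigma+1)\to\infty$. For every fixed $S>\sigma+1$ it follows that
\[
 U_n(S)\to\infty,\qquad\liminf_n\pi_n(S)\geq c,\qquad\liminf_n\xi_n(S)\geq m+(S-1)c .
\]
Since $\pi_0\to0$, we can choose $S$ with $\pi_0(S)<c$ and $\xi_0(S)<m+(S-1)c$. Then $Z_{m_n}$ dominates $Z_0$ for large $n$, a contradiction.

\emph{Step 3: $A_-$ is open.} This is clear if $b=\infty$. Let $b<\infty$, $m\in A_-$ and $\xi_m(\infty)<b'<b$. By \eqref{eq4.2}, $U_m$ is bounded, say by $K$. Choose $S>1$ so large that
\[
 b^k-b'^k\leq2(M(S)-b'^k),\qquad m+(\xi_m(\infty)-m)\exp\{4K/(S-1)\}<b' .
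\]
For $m'$ close to $m$ we have $s^*(m')>S$, $U_{m'}(S)\leq2K$ and
\[
 b'':=m'+(\xi_{m'}(S)-m')\exp\{4K/(S-1)\}<b'.
\]
After $S$, and as long as $\xi_{m'}\leq b'$, \eqref{eq4.2} gives $U_{m'}\leq4K$ and hence $(\log(\xi_{m'}-m'))'\leq4K/(s-1)^2$. So $\xi_{m'}\leq b''$ throughout, and $m'\in A_-$.

\emph{Step 4: conclusion.} Since $(a,\infty)$ is connected, some $m$ lies in neither set. Its solution $(\xi,\pi,U)$ is global, does not dominate $Z_0$, and is not dominated by $Z_0$. We verify the two conditions of Lemma \ref{lem1}.

Suppose that $\pi(\infty)>0$. Then $\pi/\pi_0\to\infty$, and ultimately $\xi>\xi_0$ by \eqref{eq4.1}. In the absence of domination, ultimately $U\leq U_0$. So $\pi/\pi_0$ is ultimately nonincreasing, a contradiction.

Suppose that $U/M$ is bounded. Then $U/U_0\to0$, and by Lemma \ref{lem3} there are arbitrarily large $s$ with $\xi(s)<\xi_0(s)$. If $b=\infty$, Lemma \ref{lem4} gives $\pi/\pi_0\to0$, so $Z_0$ dominates the solution, a contradiction. If $b<\infty$, then $U$ is bounded, and $\xi(\infty)=b$ because $m\notin A_-$. The identity $\xi'=(\xi-m)U/\{(s-1)(U+s-1)\}$ shows that $s^2\xi'$ is bounded at infinity, whereas $s^2\xi_0'\to\infty$. Hence ultimately $b-\xi<b-\xi_0$, again a contradiction.

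Thus $\pi\to0$ and $M/U\to0$, and Lemma \ref{lem1} gives the required distribution.
\qed

\medskip
\noindent{\bf Proof of Corollary \ref{cor1}.}
By \eqref{eq4.2}, $(M_l-\xi_i^l)/(M_k-\xi_i^k)$ is a density of $dM_l$ with respect to $dM_k$, for both $i=1,2$. Put $p=l/k>1$. The function $z\mapsto(M_l-z^p)/(M_k-z)$ is strictly increasing on $[0,M_k)$, because
\[
 M_l\geq M_k^p>z^p+pz^{p-1}(M_k-z).
\]
So $\xi_1=\xi_2$ almost everywhere with respect to $dM_k$. This measure charges every interval $(0,\delta)$, so $a_1=a_2$, and Theorem \ref{th1} applies.
\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th2}.}
Let $T$ be the curve of a continuous integrable distribution with mean $m$. Then $T$ is continuous and nondecreasing, $T(0+)=m$ and $T>m$. From $T=\xi+\pi U$ and \eqref{eq4.1} we get $T-m=\pi(U+s-1)$, which is a form of the identity used by Taylor (2008). Combined with \eqref{eq4.2}, it gives
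\[
 (1/\pi)'=\frac1{T-m}.
\]
Since $\pi(0+)=m-a\in(0,\infty]$ and $\pi(\infty)=0$, the first two conditions in \eqref{eq2.1} hold, and $1/\pi=\varphi_c$ with $c=1/(m-a)$. Moreover,
\begin{equation}\label{eq4.9}
 U(s)=(T(s)-m)\varphi_c(s)-s+1=1+c(T(s)-m)+\int_0^s\frac{T(s)-T(t)}{T(t)-m}\,dt .
\end{equation}
By monotone convergence, the right side tends to infinity if and only if the third condition holds. This proves \eqref{eq2.1} and \eqref{eq2.2}.

Conversely, let $T$ satisfy the conditions and let $c\geq0$. Put $\pi=1/\varphi_c$, and define $\xi$ by \eqref{eq4.1} and $U$ by \eqref{eq4.9}. Then $U>1$ is continuous and nondecreasing, with $U(0+)=1$ and $U(\infty)=\infty$. The first two equations of \eqref{eq4.2} hold, so $\xi$ is strictly increasing. Thus \eqref{eq2.2} defines a continuous distribution with left endpoint $m-1/c$. We have
\[
 \pi'=-\xi'/U,\qquad \pi(\infty)=0,\qquad (s\pi)'=\xi'(1-1/U),
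\]
and $s\pi(s)\leq T(s)-m\to0$ as $s\downarrow0$. Integration gives $\pi=\E(Y-\xi)_+$ and $s\pi=\E(\xi-Y)_+$. So $Y$ is integrable, with mean $m$ and expectile curve $\xi$, and $M_1=\xi+\pi U=T$.
\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th3}.}
Let $Q_i$ be the quantile function of $Y_i^k$. The function $p\mapsto p^{-1}\int_{1-p}^1Q_i$ is strictly decreasing. It equals $M(s)$ at $p=1/U_i(s)$ and $M(0)$ at $p=1$. Therefore, with $z=1-1/U_2(s)$,
\begin{equation}\label{eq4.10}
 \int_0^z(Q_1-Q_2)\quad\text{has the same sign as}\quad U_1(s)-U_2(s).
\end{equation}
We claim that
\begin{equation}\label{eq4.11}
 U_1(s)>U_2(s)\qquad\text{for all }s>0 .
\end{equation}
For $k=1$ this follows from \eqref{eq4.9}. Let $k>1$. Since $a_1>a_2$, the inequality holds for small $s$. Suppose that it first fails at $\sigma>0$. Then $U_1(\sigma)=U_2(\sigma)$, and $\xi_1(\sigma)\leq\xi_2(\sigma)$ by Lemma \ref{lem3}.

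Let $V$ be uniform on $(0,w)$, where $w=1-1/U_2(\sigma)$. By \eqref{eq4.10} and the characterization of the convex order by integrated quantiles (Shaked and Shanthikumar, 2007, Section 3.A), we have $Q_1(V)\leq_{\rm cx}Q_2(V)$, and the two distributions differ. The $k$th root is strictly concave, so $\int_0^wQ_1^{1/k}>\int_0^wQ_2^{1/k}$. Since
\[
 \sigma\pi_i(\sigma)=w\,\xi_i(\sigma)-\int_0^wQ_i^{1/k},
\]
we obtain $\pi_1(\sigma)<\pi_2(\sigma)$. This contradicts Lemma \ref{lem6}(ii) with the indices exchanged, and proves \eqref{eq4.11}.

Now \eqref{eq4.10} and \eqref{eq4.11} give $Y_1^k\leq_{\rm cx}Y_2^k$. For $k>1$, strict concavity gives $m_1>m_2$. For $k=1$, both means equal $M(0)$.
\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th4}.}
Put $\theta=k\gamma$ and $r=\xi^k/M\in(0,1)$, and use the variables $t,\omega$ of \eqref{eq4.5}. Since $1/(1-\alpha)=s+1$, the condition on the curve is $M\in RV_\theta$.

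If $\bar F\in RV_{-1/\gamma}$, Karamata's theorem gives $r\to1-\theta$ and $\omega=(\xi-m)\bar F(\xi)/\pi\to1/\gamma-1$. These are the relations \eqref{eq2.3}. By \eqref{eq4.6}, $d\log\xi/dt\to\gamma$. So $\xi\in RV_\gamma$ and $M\in RV_\theta$.

Conversely, let $M\in RV_\theta$, so that $b=\infty$. Regard $\nu=\log M$ as a function of $t$. By the uniform convergence theorem for regularly varying functions,
\begin{equation}\label{eq4.12}
 \nu(t_2)-\nu(t_1)=\theta(t_2-t_1)+o(1)(1+t_2-t_1).
\end{equation}
Here and below, $o(1)$ refers to $t_1\to\infty$ and is uniform in $t_2\geq t_1$. Put
\[
 u=\log\frac{1/\gamma-1}{\omega},\qquad v=\log\frac r{1-\theta}.
\]
By \eqref{eq4.2} and \eqref{eq4.6},
\begin{equation}\label{eq4.13}
 du=\frac{d\nu}{1-r}-dt,\qquad dv=\frac{k(1-m/\xi)}{1+\omega}\,dt-d\nu .
\end{equation}
The coefficient $1/(1-r)$ increases with $v$ and equals $1/\theta$ at $v=0$. Likewise $k/(1+\omega)$ increases with $u$ and equals $\theta$ at $u=0$. Since $\nu$ is nondecreasing, \eqref{eq4.12} and \eqref{eq4.13} give the following property.
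\begin{quote}
(P)~~For every $\eta>0$ there is $c(\eta)>0$ such that, if one of $u,v$ is at least $\eta$ throughout $[t_1,t_2]$ and $t_1$ is large, then the increment of the other over $[t_1,t_2]$ is at least $c(\eta)(t_2-t_1)-o(1)$. The same holds for the pair $-u,-v$.
\end{quote}

Suppose that $u$ and $v$ both exceed $2\eta$ at a sufficiently late time. By (P) they stay above $\eta$ and tend to infinity, which contradicts $r<1$. If both are below $-2\eta$ at a sufficiently late time, then in the same way $\omega$ grows exponentially in $t$. By \eqref{eq4.6}, $\xi$ is then bounded, which contradicts $b=\infty$. Hence
\begin{equation}\label{eq4.14}
 \limsup\min(u,v)\leq0\leq\liminf\max(u,v).
\end{equation}

Fix $\eta>0$. By \eqref{eq4.12} and \eqref{eq4.13}, $|v(t_2)-v(t_1)|\leq C(t_2-t_1)+o(1)$. So there is $h>0$ such that, for large $t$, $v(t)\geq2\eta$ implies $v\geq\eta$ on $[t,t+h]$. In that event $u(t+h)\leq o(1)$ by \eqref{eq4.14}, and (P) gives $u(t)\leq-\eta'$ with $\eta'=c(\eta)h/2$.

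On any late interval on which $v\geq2\eta$ we therefore have $u\leq-\eta'$. By (P), $v$ falls over such an interval by at least $c(\eta')$ times its length, up to $o(1)$. So $v$ returns below $2\eta$ at arbitrarily late times, and afterwards cannot exceed $2\eta+o(1)$. This proves $\limsup v\leq0$. The same argument for $-u,-v$ gives $\liminf v\geq0$.

Thus $r\to1-\theta$. Since $\xi$ takes all large values, this means that $\E[Y^k|Y>y]\sim y^k/(1-\theta)$, that is,
\[
 \frac{y^k\bar F(y)}{\int_y^\infty z^{k-1}\bar F(z)\,dz}\longrightarrow\frac1\gamma-k .
\]
By the converse half of Karamata's theorem (Bingham et al., 1987, Theorem 1.6.1), convergence of this ratio to $L\in(0,\infty)$ implies $\bar F\in RV_{-k-L}$. Hence $\bar F\in RV_{-1/\gamma}$.
\qed

\medskip
\noindent{\bf Proof of Theorem \ref{th5}.}
We keep the notation $t,\omega_i,r_i,\nu,\theta$, and primes now denote derivatives in $t$. By Theorem \ref{th4} and its proof, both distributions satisfy $r_i\to1-\theta$, $\omega_i\to1/\gamma-1$ and $(\log\xi_i)'\to\gamma$. If $F_j$ satisfies (C1), then $(\log U_j)'\to1$. So $\nu$ is ultimately $C^1$, with $\nu'=(1-r_j)(\log U_j)'\to\theta$. Put
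\[
 u=\log\frac{U_1}{U_2},\qquad z=\log\frac{\pi_2}{\pi_1},\qquad f=\frac{m_1-m_2}{\xi_2},\qquad
 c_1=\frac{1-k\gamma}{\gamma},\qquad c_2=\gamma(1-\gamma).
\]
Then $c_1c_2=\kappa^2$ and $u,z\to0$, and $u>0$ by \eqref{eq4.11}. If $k=1$, then $f=0$. If $k>1$, then $f>0$ and $f'/f\to-\gamma$.

By \eqref{eq4.1}, $\xi_1/\xi_2-1=f-(1+o(1))z$. From \eqref{eq4.2} and \eqref{eq4.6},
\[
 u'=\frac{\nu'(r_1-r_2)}{(1-r_1)(1-r_2)}=(c_1+o(1))\Big(\frac{\xi_1}{\xi_2}-1\Big),\qquad
 z'=\frac{\omega_1}{1+\omega_1}-\frac{\omega_2}{1+\omega_2}=-(c_2+o(1))u .
\]
In particular $z$ is ultimately positive. We can write these equations as
\[
 u'=-B_1z+B_0f,\qquad z'=-B_2u,
\]
with continuous coefficients such that $B_0,B_1\to c_1$ and $B_2\to c_2$.

The Riccati equation $g'=B_2g^2-B_1$ has a solution, defined for large $t$, that tends to $g_*=c_1/\kappa$. Indeed, each small interval $[g_*-\eta,g_*+\eta]$ is invariant under the backward flow at sufficiently large times. So one may take a subsequential limit of the solutions with $g(n)=g_*$ as $n\to\infty$. Note that $B_2g\to\kappa$.

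The function $w=u-gz$ tends to $0$ and satisfies $w'=B_2gw+B_0f$. Hence
\[
 w(t)=-\int_t^\infty B_0(\tau)f(\tau)\exp\Big(-\int_t^\tau B_2g\Big)d\tau=-\Big(\frac{c_1}{\kappa+\gamma}+o(1)\Big)f(t),
\]
and consequently
\begin{equation}\label{eq4.15}
 z'=-(\kappa+o(1))z+\Big(\frac{\kappa^2}{\kappa+\gamma}+o(1)\Big)f .
\end{equation}
For $k>1$, the positive function $G=z/f$ therefore satisfies
\[
 G'=(\gamma-\kappa+o(1))G+\frac{\kappa^2}{\kappa+\gamma}+o(1).
\]
If $\kappa>\gamma$, this gives $G\to\kappa^2/(\kappa^2-\gamma^2)$. If $\kappa\leq\gamma$, then for every $K$ the derivative $G'$ is ultimately bounded below by a positive constant whenever $G\leq K$. So in that case $G\to\infty$.

Finally, take $y=\xi_1$ if $F_2$ satisfies (C1), and $y=\xi_2$ otherwise. Integrating (C1) between $\xi_1$ and $\xi_2$, we get in both cases
\begin{equation}\label{eq4.16}
 \log\frac{\bar F_2(y)}{\bar F_1(y)}=u-\Big(\frac1\gamma+o(1)\Big)\log\frac{\xi_1}{\xi_2}=u+\frac{z-f}\gamma+o(z+f).
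\end{equation}

In case (i) we have $f=o(z)$. So $u\sim g_*z$, and $z'/z\to-\kappa$ by \eqref{eq4.15}. Thus $R(y)\sim(g_*+1/\gamma)z$. Since $(\log y)'\to\gamma$, this is regularly varying in $y$ with index $-\kappa/\gamma$.

In case (ii) we have
\[
 u=gz+w\sim\frac{1-k\gamma}{\kappa^2-\gamma^2}\,f,\qquad\frac{z-f}{\gamma}\sim\frac{\gamma}{\kappa^2-\gamma^2}\,f,\qquad f\sim\frac{m_1-m_2}{y}.
\]
Substituting these in \eqref{eq4.16} completes the proof.
\qed

\end{document}
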